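\documentclass[11pt]{article}
\usepackage{mathrsfs,amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{Assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Cl}{\mathscr{C}}
\newcommand{\N}{\mathscr{N}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\br}{\boldsymbol{\rho}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{\Large\bf Optimal control of bilinear quantum systems in fermion fields: separation, a necessary and sufficient maximum principle, and uncomputability}
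\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad
We study $n$-level bilinear quantum systems driven by fermion Brownian motion. The coefficients are bounded and adapted, a finite set $U$ of actions enters both the drift and the diffusion, and the payoff is quadratic, of arbitrary sign. The controls are adapted families of projections acting on the past of the field and on a $k$-level memory. For $k\ge n|U|$ we prove that this nonconvex problem has an exact convex form: the Gram processes of the controlled states are dense among the positive solutions of a linear quantum stochastic differential equation. We deduce a maximum principle that is necessary and sufficient for global optimality and, for constant matrix data, an approximation of the value by finite semidefinite programs with error $O(h^{1/4})$ in the time step $h$. In contrast, when $k$ is fixed and $n$ is arbitrary, no algorithm approximates the value, even for two actions and constant coefficients.

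\section{Introduction}

Let $\Lambda(\mathscr H)$ be the anti-symmetric Fock space over $\mathscr H=L^2(\mathbb R^+)$, with vacuum $\Omega$ and creation operators $\mathsf c(z)$. The fields $\Psi(z)=\mathsf c(z)+\mathsf c(\bar z)^*$ generate a von Neumann algebra $\Cl$ with the faithful normal trace $m(\cdot)=\langle\Omega,\cdot\,\Omega\rangle$. Those with $z$ supported in $[0,t]$ generate a subalgebra $\Cl_t$. We have $\Cl_0=\mathbb C$, while $\Cl$ and $\Cl_t$, $t>0$, are copies of the hyperfinite $\mathrm{II}_1$ factor. The fermion Brownian motion is $W(t)=\Psi(\chi_{[0,t]})$. Its stochastic calculus goes back to Barnett, Streater and Wilde \cite{BSW} and to Applebaum and Hudson \cite{AH}, and the $L^p$ theory is due to Pisier and Xu \cite{PX}.

Wang and Wang \cite{WW1} posed the optimal control problem for quantum stochastic differential equations (QSDEs) driven by $W$ in which the control is itself an adapted operator. We consider a matrix-valued bilinear form of their problem. Fix $T>0$, a finite set $U$ of actions and integers $k,n\ge1$. The set of controls is
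\[
\mathcal U_k(0,T):=\Big\{u=(u_a)_{a\in U}\ \text{measurable};\ u_a(t)\in M_k(\Cl_t)\ \text{are projections},\ \sum_a u_a(t)=I\Big\}.
\]
The state is a $k\times n$ matrix over $L^2(\Cl)$ governed by
\begin{equation}\label{state}
\left\{
\begin{aligned}
dx(t)&=\sum_a u_a(t)x(t)A_a(t)\,dt+\sum_a u_a(t)x(t)B_a(t)\,dW(t),\quad\text{in }(0,T],\\
x(0)&=x_0\in M_{k,n}(\mathbb C),
\end{aligned}\right.
\end{equation}
where $A_a(t)$ and $B_a(t)$ belong to $\N_t:=M_n(\Cl_t)$. With $\tau:=\operatorname{Tr}\otimes\, m$, the payoff is
\begin{equation}\label{payoff}
\cJ(u):=\int_0^T\sum_a\tau\big(x(t)^*u_a(t)x(t)C_a(t)\big)dt+\tau\big(x(T)^*x(T)G\big),
\end{equation}
where $C_a(t)\in\N_t$ and $G\in\N_T$ are self-adjoint. They have no prescribed sign, so minimization is included in the following problem.

\medskip
\noindent\textbf{Problem (QOC).} Determine $V_k:=\sup\{\cJ(u);\ u\in\mathcal U_k(0,T)\}$ and characterize the controls that attain it. Such controls are called optimal.
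\medskip

Since $L^2(\Cl)\cong\Lambda(\mathscr H)$, the state is a joint wave function of a $k$-level memory, the field and an $n$-level system. When $A_a+A_a^*+B_aB_a^*=0$ its norm is conserved, and \eqref{state} is a quantum stochastic Schr\"odinger equation. The controller applies the action $a$ on the range of $u_a(t)$, and projections at different times need not commute. For $k=1$ the controls lie in $\Cl_t$, as in \cite{WW1}. Enlarging the memory means appending zero rows to $x_0$, which leaves $\rho_0:=x_0^*x_0$ unchanged. The control domain is infinite-dimensional and nonconvex.

For general coefficients, \cite{WW1,WW2} seek necessary conditions modelled on Peng's maximum principle \cite{Peng}, and \cite{WWZ} treats the linear quadratic case. Necessary conditions do not identify the global optimum of a bilinear problem. When the control is a function of a commuting measurement record, this can be done through the separation principle of Bouten and van Handel \cite{BvH}. For noncommuting feedback much less is available. For linear bosonic systems, Nurdin, James and Petersen \cite{NJP} arrive at a rank-constrained problem, and Vladimirov and Petersen \cite{VP} obtain a partial decoupling of the stationarity equations. In tracial von Neumann algebras with free noise, Gangbo, Jekel, Nam and Palmer \cite{GJNP} develop Hamilton--Jacobi equations, and Hopper and Tse \cite{HT} find minimizers in a larger algebra.

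The closest precedent for our approach lies in quantum complexity theory. In discrete time and finite dimension, a strategy with enough memory is described exactly by a semidefinite program for reduced density matrices; see Barnum, Saks and Szegedy \cite{BSS} and Gutoski and Watrous \cite{GW}. Yolcu \cite{Y} phrases this as a control problem and leaves the passage to continuous time unproved \cite[Section 5.2]{Y}. In \eqref{state} there are two further difficulties. The controls do not act on the commutant of $\Cl_t$, so the reduced state is an infinite-dimensional stochastic process. Moreover, they enter the diffusion and may oscillate arbitrarily fast.

Our results, for bounded adapted data (Assumption \ref{A}), are the following.
\begin{enumerate}
\item If $k\ge n|U|$, the families $(x^*u_ax)_{a\in U}$ are dense in the convex set of positive solutions of one linear QSDE (Theorem \ref{sep}). Hence $V_k$ is the value of a linear program, and it is computable for constant rational matrix data. There are versions for left and right integrals together, with even controls and $k\ge2n|U|$, and for coefficients depending on $x^*x$.
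\item If $k\ge n|U|$, a maximum principle expressed through backward QSDEs (BQSDEs) is necessary and sufficient for optimality (Theorem \ref{MP}). It needs no concavity and no nondegeneracy.
\item For each fixed $k$, including $k=1$, approximating $V_k$ over all $n$ is at least as hard as the halting problem (Theorem \ref{undec}). Thus the memory in the first result has to grow with the system.
\end{enumerate}

The proofs rest on these ideas.
\begin{itemize}
\item The discretized convex problem is realized exactly by polar decomposition. This is the purification argument of \cite{BSS,Y}.
\item The multipliers of the discretized problem are not bounded a priori. We truncate them by an inf-convolution, as in \cite{LL}, which keeps them quadratic. The trace then gives an energy estimate independent of the mesh, and this controls the oscillations.
\item Duality with Bellman supersolutions follows the classical pattern of Fleming and Vermes \cite{FV}. To obtain an exact multiplier we take limits of the inverses of the supersolutions. These are storage functions, in the sense of Willems \cite{Wi}, for the adjoint equation.
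\item Uncomputability is derived from $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}, which Goldbring and Hart \cite{GH} applied to the hyperfinite factor. We encode a nonlocal game in an autonomous Schr\"odinger equation with one input.
\end{itemize}

Section \ref{S2} collects the stochastic calculus that we use. Sections \ref{S3}, \ref{S4} and \ref{S5} prove the three results in turn.

\section{Preliminaries}\label{S2}

For rectangular matrices over $L^p(\Cl)$ put $\|x\|_p=\tau((x^*x)^{p/2})^{1/p}$ and $\langle x,y\rangle=\tau(x^*y)$. We write $L^p$ for any of these matrix spaces, and $L^2_{\mathbb A}(L^p)$ for the adapted elements of $L^2(0,T;L^p)$. Measurability refers to the norm of $L^2$. The grading $\Upsilon$ is the trace-preserving automorphism with $\Upsilon(\Psi(z))=-\Psi(z)$, applied entrywise, and $x$ is called even if $\Upsilon(x)=x$. If $\Delta=W(t)-W(s)$, $s\le t$, and $f$ has entries in $L^1(\Cl_s)$, then
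\begin{equation}\label{CAR}
\Delta^2=t-s,\qquad \Delta f=\Upsilon(f)\Delta,
\end{equation}
and the entries of $f\Delta$ have trace zero. In particular $\int dW\,f=\int\Upsilon(f)\,dW$.

\begin{lem}[\cite{BSW,PX}; see also {\cite[Lemma 2.1, Theorem 4.1]{WW1}}]\label{basic}
For $f,g\in L^2_{\mathbb A}(L^2)$ the process $\int_0^tf\,dW$ is a martingale, and
$\langle\int_0^tf\,dW,\int_0^tg\,dW\rangle=\int_0^t\langle f,g\rangle ds$.
Every $L^2$-martingale starting at $0$ has this form. The integral is bounded from $L^2_{\mathbb A}(L^4)$ to $L^4$. Consequently, Lipschitz forward equations are uniquely solvable in $L^2$ and in $L^4$, and Lipschitz backward equations $dp=f(t,p,q)dt+q\,dW$ are uniquely solvable in $L^2$.
\end{lem}

The first three assertions pass to matrices entrywise, and the last follows from them by Picard iteration. If $dx=\alpha\,dt+\beta\,dW$ and $dy=\alpha'dt+\beta'dW$ in $L^2$, the isometry gives
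\begin{equation}\label{pair}
d\langle x,y\rangle=\{\langle\alpha,y\rangle+\langle x,\alpha'\rangle+\langle\beta,\beta'\rangle\}dt.
\end{equation}
We also need the following form of the fermion It\^o formula.

\begin{lem}\label{ito}
Let $dx=\alpha\,dt+\beta\,dW$, with initial value in $L^4$ and $\alpha,\beta\in L^2_{\mathbb A}(L^4)$. Then, in $L^2$,
\[
d(x^*x)=\{\alpha^*x+x^*\alpha+\Upsilon(\beta^*\beta)\}dt+x^*\beta\,dW+dW\beta^*x.
\]
\end{lem}
\begin{proof}
By Lemma \ref{basic}, H\"older's inequality and density, we may take $\alpha,\beta$ constant on an interval $[s,t]$, with entries in $L^4(\Cl_s)$. Then $x(r)=x(s)+(r-s)\alpha+\beta\Delta(r)$ with $\Delta(r)=W(r)-W(s)$. Expand both sides. They agree by \eqref{CAR}, by $(t-s)\Delta(t)=\int_s^t\Delta\,dr+\int_s^t(r-s)dW$, and because $\int_s^t\Delta\,dW=-\int_s^tdW\Delta$ commutes with $\Cl_s$.
\end{proof}

Let $N$ be a power of $2$, and put $h=T/N$, $t_j=jh$, $I_j=[t_j,t_{j+1})$ and $\Delta_j=W(t_{j+1})-W(t_j)$. Let $\mathscr D_j$ be the finite-dimensional unital algebra generated by $\Delta_0,\dots,\Delta_{j-1}$, and let $\E_j$ be the trace-preserving conditional expectation onto $\M_j:=M_n(\mathscr D_j)$. Every $Y\in\M_{j+1}$ has an orthogonal decomposition $Y=\E_jY+Z\Delta_j$ with $Z\in\M_j$. For an $n\times n$ process $f\in L^2_{\mathbb A}(L^2)$ put
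\[
f_j:=\frac1h\int_{I_j}\E_jf(t)\,dt,\qquad f^h:=f_j\ \text{ on }I_j .
\]
The maps $f\mapsto f^h$ are orthogonal projections whose ranges increase with $N$ and have dense union. Hence $f^h\to f$ in $L^2_{\mathbb A}(L^2)$. Likewise $\E_N$ tends strongly to the identity of $L^2(\N_T)$. If $f$ is bounded in operator norm, then $f^h$ has the same bound. In that case $f^h\to f$ also in $L^2_{\mathbb A}(L^4)$, and left and right multiplication by $f^h$ converge strongly on $L^2_{\mathbb A}(L^2)$. A \emph{step control} is a control that is constant on each $I_j$, for some $N$.

\section{The Separation Principle}\label{S3}

Throughout Sections \ref{S3} and \ref{S4} we make the following assumption.

\begin{Assump}\label{A}
The processes $A_a,B_a,C_a$ are measurable, with values in $\N_t$ at time $t$. The operators $C_a(t)$ and $G\in\N_T$ are self-adjoint. All these data are bounded in operator norm by some $K\ge1$.
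\end{Assump}

The letter $\cC$ denotes constants that can be computed from $n$, $|U|$, $T$, $K$ and a bound on $\|\rho_0\|$. They depend neither on $k$ nor on $h$.

To a family $\br=(\rho_a)_{a\in U}$ of self-adjoint $n\times n$ processes in $L^2_{\mathbb A}(L^2)$ we attach
\begin{gather}
b:=\sum_a\{A_a^*\rho_a+\rho_aA_a+\Upsilon(B_a^*\rho_aB_a)\},\qquad c:=\sum_a\rho_aB_a,\label{bc}\\
\rho(t):=\rho_0+\int_0^tb\,ds+\int_0^tc\,dW+\int_0^tdW\,c^*,\label{rho}\\
\cJ(\br):=\int_0^T\sum_a\tau(\rho_aC_a)dt+\tau(\rho(T)G).\notag
\end{gather}

\begin{defn}
The set $\cR$ consists of all $\br$ such that $\rho_a(t)\ge0$ and $\sum_a\rho_a(t)=\rho(t)$ for a.e.\ $t$. The \emph{Gram family} of a control $u$ with state $x$ is $\br^u:=(x^*u_ax)_{a\in U}$.
\end{defn}

\begin{lem}\label{apriori}
Every Gram family belongs to $\cR$, with $\rho=x^*x$ and $\cJ(\br^u)=\cJ(u)$. If $\rho_a\ge0$ and $\sum_a\rho_a=\rho+e$, then
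\begin{equation}\label{bound}
\sup_t\|\rho(t)\|_2^2+\sum_a\int_0^T\|\rho_a\|_2^2dt\le\cC\Big(1+\int_0^T\|e\|_2^2dt\Big).
\end{equation}
The set $\cR$ is convex and weakly compact, and $V:=\max_{\cR}\cJ$ exists.
\end{lem}
\begin{proof}
The first assertion follows from Lemma \ref{ito}, because $u_au_{a'}=0$ for $a\neq a'$. Positivity gives $\|\rho_a\|_2\le\|\rho+e\|_2$. So \eqref{rho} and the isometry give $\|\rho(t)\|_2^2\le\cC(1+\int_0^t(\|\rho\|_2^2+\|e\|_2^2)ds)$, and Gronwall's inequality yields \eqref{bound}. Thus $\cR$ is a bounded closed convex subset of a Hilbert space, on which $\cJ$ is affine and continuous.
\end{proof}

In particular $\|b(t)\|_2\le\cC$ a.e.\ on $\cR$, and every state satisfies $\|x(t)\|_4^2=\|x(t)^*x(t)\|_2\le\cC$. We compare families by the distance
\[
d(\br,\br'):=\|\rho(T)-\rho'(T)\|_1+\sum_a\int_0^T\|\rho_a-\rho'_a\|_1dt .
\]

The discrete counterpart of $\cR$ is defined with $\Gamma_{a,j}:=I+hA_{a,j}+B_{a,j}\Delta_j$. Let $\cR^h$ be the set of families $\sigma=(\sigma_{a,j})_{a\in U,\,0\le j<N}$ of positive elements $\sigma_{a,j}\in\M_j$ such that
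\begin{equation}\label{disc}
\sum_a\sigma_{a,j}=s_j,\qquad\text{where}\quad s_0:=\rho_0,\quad s_{j+1}:=\sum_a\Gamma_{a,j}^*\sigma_{a,j}\Gamma_{a,j}.
\end{equation}
This set is nonempty, convex and compact. We regard $\sigma$ as a family of step processes with terminal value $s_N$. Then $d$ and $\cJ$ make sense for it, and $\cJ$ is $K$-Lipschitz for $d$. The number $V^h:=\max_{\cR^h}\cJ$ is the value of a finite semidefinite program.

\begin{thm}\label{sep}
Let Assumption \ref{A} hold and let $k\ge n|U|$.
\begin{enumerate}
\item[\rm(i)] For every $\br\in\cR$ there are step controls $u^N\in\mathcal U_k(0,T)$ with $d(\br^{u^N},\br)\to0$. In particular $V_k=V$, and $V_k$ is the supremum over step controls.
\item[\rm(ii)] If $A_a,B_a,C_a,G$ are constant matrices in $M_n(\mathbb C)$, then $|V_k-V^h|\le\cC h^{1/4}$. Hence, if $T$ is rational and these matrices and $x_0$ have entries in $\mathbb Q[\mathrm i]$, one algorithm computes $V_k$ from the data to any prescribed accuracy.
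\end{enumerate}
\end{thm}

The proof uses two lemmas. The first turns elements of $\cR^h$ into controls.

\begin{lem}\label{realize}
Let $k\ge n|U|$. For every $\sigma\in\cR^h$ there is a step control $u$ with $d(\br^u,\sigma)\le\cC(\sqrt h+\eta_h')$, where
\[
\eta'_h:=\sum_a\big(\|A_a-A_a^h\|_{L^2_{\mathbb A}(L^4)}+\|B_a-B_a^h\|_{L^2_{\mathbb A}(L^4)}\big)\longrightarrow0 .
\]
\end{lem}
\begin{proof}
We construct $y_j\in M_{k,n}(\mathscr D_j)$ with $y_j^*y_j=s_j$, starting from $y_0=x_0$. Given $y_j$, let $w$ be the $k\times n$ matrix formed by stacking the blocks $\sigma_{a,j}^{1/2}$, $a\in U$, and then zero rows. Let $e_a\in M_k(\mathbb C)$ project onto the rows of block $a$, the zero rows being assigned to one of the actions. Then $w^*e_aw=\sigma_{a,j}$ and $w^*w=y_j^*y_j$.

Complete $w$ and $y_j$ to square matrices by zero columns. In the finite-dimensional algebra $M_k(\mathscr D_j)$ every element is a unitary times its modulus. Hence $y_j=Ow$ for a unitary $O\in M_k(\mathscr D_j)$. Put
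\[
u_{a,j}:=Oe_aO^*,\qquad y_{j+1}:=\sum_au_{a,j}\,y_j\,\Gamma_{a,j}.
\]
Then $y_j^*u_{a,j}y_j=\sigma_{a,j}$ and $y_{j+1}^*y_{j+1}=s_{j+1}$.

Let $u_a=u_{a,j}$ on $I_j$, and let $x$ be its state. The sequence $(y_j)$ is the Euler scheme for \eqref{state}. On $I_j$ we have $\|x(t)-x(t_j)\|_2\le\cC\sqrt h$ and
\[
xA_a-y_jA_{a,j}=x(A_a-A_a^h)+(x-x(t_j))A_{a,j}+(x(t_j)-y_j)A_{a,j},
\]
and similarly for $B_a$. Since $\|x\|_4\le\cC$, the isometry gives
\[
\|x(t_j)-y_j\|_2^2\le\cC\Big(h+\eta_h'^2+h\sum_{i<j}\|x(t_i)-y_i\|_2^2\Big).
\]
By Gronwall's inequality $\|x(t)-y_j\|_2\le\cC(\sqrt h+\eta'_h)$ on $I_j$, and the same bound holds for $x(T)-y_N$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The second lemma is the main estimate. Fix $\br\in\cR$. Let $\tilde b,\tilde c$ be given by \eqref{bc} with $A_a^h,B_a^h$ in place of $A_a,B_a$, and put
\[
\eta_h:=\|b-\tilde b\|_{L^2_{\mathbb A}(L^2)}+\|c-\tilde c\|_{L^2_{\mathbb A}(L^2)}.
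\]
Then $\eta_h\le\cC$, and $\eta_h\to0$ by the strong convergence noted in Section \ref{S2}.

\begin{lem}\label{key}
Let $P_{a,j}\in\M_j$ and $Q\in\M_N$ be self-adjoint contractions. Let $\ell$ be the payoff obtained by taking $C_a=P_{a,j}$ on $I_j$ and $G=Q$. Then
\[
\ell(\br)\le\max_{\sigma\in\cR^h}\ell(\sigma)+\cC(\sqrt h+\eta_h)^{1/2}.
\]
\end{lem}
\begin{proof}
The argument has four steps.

\textbf{Step 1.} Attach a self-adjoint multiplier $X_j\in\M_j$ to the $j$-th constraint in \eqref{disc}. The dual program is to minimize $\tau(\rho_0X_0)$ subject to
\begin{equation}\label{dual}
X_N=Q,\qquad X_j\ge\E_j(\Gamma_{a,j}X_{j+1}\Gamma_{a,j}^*)+hP_{a,j}\quad(a\in U,\ j<N).
\end{equation}
It is strictly feasible, as one sees by choosing $X_{N-1},\dots,X_0$ successively as large scalars. By semidefinite duality its infimum is $\max_{\cR^h}\ell$. So it suffices to prove, for every solution of \eqref{dual} and every $\lambda\ge1$, that
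\begin{equation}\label{goal}
\ell(\br)\le\tau(\rho_0X_0)+\cC\{\lambda^{-1}+\lambda(\sqrt h+\eta_h)\}.
\end{equation}
The lemma then follows with $\lambda=1+(\sqrt h+\eta_h)^{-1/2}$.

\textbf{Step 2.} We truncate $X_j$. With $\kappa=2K+K^2(1+T)$ we have
\[
\E_j(\Gamma_{a,j}\Gamma_{a,j}^*)=(I+hA_{a,j})(I+hA_{a,j})^*+hB_{a,j}B_{a,j}^*\le1+\kappa h .
\]
Define $\beta_N=1$ and $\beta_j=(1+\kappa h)\beta_{j+1}+h$. Then $\beta_j\le\beta_0\le(1+T)e^{\kappa T}$, and \eqref{dual} gives $X_j\ge-\beta_j$. Put
\[
\lambda_j:=(\lambda+1)\beta_j\ge2\beta_j,\qquad Y_j:=\lambda_jX_j(\lambda_j+X_j)^{-1}.
\]
Then $Y_j\le X_j$ and $\|Y_j\|\le\lambda_j\le\lambda_0\le\cC\lambda$. Write $[\xi]_X:=\tau(\xi X\xi^*)$. Completing the square shows that
\begin{equation}\label{infconv}
[\xi]_{Y_j}=\min_{\zeta\in\M_j}\big\{[\zeta]_{X_j}+\lambda_j\|\xi-\zeta\|_2^2\big\},\qquad\xi\in\M_j .
\end{equation}
For every self-adjoint contraction $P$,
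\begin{equation}\label{contr}
[\xi]_P-\lambda^{-1}\|\xi\|_2^2\le[\zeta]_P+(\lambda+1)\|\xi-\zeta\|_2^2 .
\end{equation}
Let $\xi,\zeta\in\M_j$, $\Gamma=\Gamma_{a,j}$ and $P=P_{a,j}$. By \eqref{infconv} at level $j+1$, \eqref{contr} and \eqref{dual},
\begin{align*}
[\xi\Gamma]_{Y_{j+1}}+h[\xi]_P-h\lambda^{-1}\|\xi\|_2^2
&\le[\zeta\Gamma]_{X_{j+1}}+h[\zeta]_P+\{(1+\kappa h)\lambda_{j+1}+h(\lambda+1)\}\|\xi-\zeta\|_2^2\\
&\le[\zeta]_{X_j}+\lambda_j\|\xi-\zeta\|_2^2 .
\end{align*}
Minimize over $\zeta$, here and in \eqref{contr} with $P=Q$. As $\xi$ is arbitrary, we obtain
\begin{equation}\label{trunc}
Y_j\ge\E_j(\Gamma_{a,j}Y_{j+1}\Gamma_{a,j}^*)+h(P_{a,j}-\lambda^{-1}),\qquad Y_N\ge Q-\lambda^{-1}.
\end{equation}

\textbf{Step 3.} We estimate the increments $D_j:=Y_{j+1}-Y_j$. Write $Y_{j+1}=\bar Y_j+Z_j\Delta_j$ with $\bar Y_j,Z_j\in\M_j$. Then $Z_j\Delta_j=\Delta_jZ_j^*$, $\sqrt h\|Z_j\|\le2\lambda_0$, and
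\[
\|D_j\|_2^2=\|\bar Y_j-Y_j\|_2^2+h\|Z_j\|_2^2 .
\]
Abbreviate $A=A_{a,j}$ and $B=B_{a,j}$. By \eqref{CAR},
\begin{gather*}
\E_j(\Gamma_{a,j}Y_{j+1}\Gamma_{a,j}^*)=\bar Y_j+h\cG_{a,j}+h^2(A\bar Y_jA^*+AZ_jB^*+BZ_j^*A^*),\\
\cG_{a,j}:=A\bar Y_j+\bar Y_jA^*+B\Upsilon(\bar Y_j)B^*+Z_jB^*+BZ_j^* .
\end{gather*}
The term with $h^2$ has operator norm at most $\cC\lambda h^{3/2}$. So \eqref{trunc} gives
\begin{equation}\label{ineq}
\cG_{a,j}+P_{a,j}\le h^{-1}(Y_j-\bar Y_j)+\varepsilon,\qquad\varepsilon:=\lambda^{-1}+\cC\lambda\sqrt h .
\end{equation}
Put $R_j:=\lambda_0-Y_j\ge0$ and fix one action $a$. A product of two positive elements has nonnegative trace. Therefore
\begin{align*}
\|R_{j+1}\|_2^2-\|R_j\|_2^2&=\|D_j\|_2^2+2\tau\big(R_j(Y_j-\bar Y_j)\big)\\
&\ge\|D_j\|_2^2+2h\,\tau\big(R_j(\cG_{a,j}+P_{a,j}-\varepsilon)\big)\\
&\ge\|D_j\|_2^2-\cC\lambda h(\lambda+\|Z_j\|_2)\ \ge\ \tfrac12\|D_j\|_2^2-\cC\lambda^2h .
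\end{align*}
Summing over $j$, and then using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{energy}
\sum_j\|D_j\|_2^2\le\cC\lambda^2,\qquad h\sum_j\|D_j\|_2\le\cC\lambda\sqrt h .
\end{equation}

\textbf{Step 4.} We test $\br$ against $(Y_j)$. By \eqref{rho} and the isometry,
\begin{align}
\tau(\rho(t_{j+1})Y_{j+1})&=\tau(\rho(t_j)\bar Y_j)+\int_{I_j}\{\tau(bY_{j+1})+2\re\tau(cZ_j^*)\}dt\notag\\
&=\tau(\rho(t_j)\bar Y_j)+\int_{I_j}\sum_a\tau(\rho_a\cG_{a,j})dt+r_j,\label{test}
\end{align}
where
\[
r_j=\int_{I_j}\big\{\tau(bZ_j\Delta_j)+\tau((b-\tilde b)\bar Y_j)+2\re\tau((c-\tilde c)Z_j^*)\big\}dt .
\]
Since $\|b\|_2\le\cC$, \eqref{energy} gives $\sum_j|r_j|\le\cC\lambda(\sqrt h+\eta_h)$. Next use $\rho_a\ge0$, $\sum_a\rho_a=\rho$ and \eqref{ineq}:
\begin{align*}
\int_{I_j}\sum_a\tau\big(\rho_a(\cG_{a,j}+P_{a,j})\big)dt&\le\frac1h\int_{I_j}\tau\big(\rho(t)(Y_j-\bar Y_j)\big)dt+\cC\varepsilon h\\
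&\le\tau\big(\rho(t_j)(Y_j-\bar Y_j)\big)+\cC h\|D_j\|_2+\cC\varepsilon h .
\end{align*}
The last line holds because the martingale part of $\rho(t)-\rho(t_j)$ is orthogonal to $\M_j$. Together with \eqref{test}, this gives
\[
\tau(\rho(t_{j+1})Y_{j+1})+\int_{I_j}\sum_a\tau(\rho_aP_{a,j})dt\le\tau(\rho(t_j)Y_j)+|r_j|+\cC h\|D_j\|_2+\cC\varepsilon h .
\]
Sum over $j$ and use \eqref{energy}, $Y_0\le X_0$ and $Q\le Y_N+\lambda^{-1}$. The result is \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sep}]
(i) Let $\br^h$ be the step family $(\rho_a^h)$ with terminal value $\E_N\rho(T)$. Then $d(\br^h,\br)\to0$. Each payoff $\ell$ of Lemma \ref{key} satisfies $\ell(\br)=\ell(\br^h)$. Moreover $d(\br^h,\sigma)=\max_\ell\{\ell(\br^h)-\ell(\sigma)\}$, by the duality between trace norm and operator norm. The finite-dimensional minimax theorem gives
\[
\min_{\sigma\in\cR^h}d(\br^h,\sigma)=\max_\ell\min_{\sigma\in\cR^h}\{\ell(\br)-\ell(\sigma)\}\le\cC(\sqrt h+\eta_h)^{1/2}\longrightarrow0 .
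\]
Apply Lemma \ref{realize} to a minimizer. The statements on $V_k$ follow from Lemma \ref{apriori}.

(ii) Here $\eta_h=\eta_h'=0$. Lemma \ref{key} with $P_{a,j}=C_a/K$ and $Q=G/K$ gives $V\le V^h+\cC h^{1/4}$. Lemma \ref{realize} gives $V^h\le V+\cC\sqrt h$. For rational data, $V^h$ is the maximum of a linear function on an explicit compact semialgebraic set, so it is computable by the Tarski--Seidenberg theorem.
\end{proof}

\begin{rem}
The design of a controller thus separates into two tasks. One solves a convex problem, which does not involve the memory, for the $n\times n$ processes $\rho_a$. One then obtains the projections from the polar decompositions in Lemma \ref{realize}. The maximum over $\cR$ is always attained, but we do not claim that the supremum over controls is. The program for $V^h$ has size exponential in $N$.
\end{rem}

The equations of \cite{WW1} contain a left as well as a right integral. Let $B_a'$ satisfy the same assumptions as $B_a$, and consider
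\begin{equation}\label{two}
dx=\sum_au_axA_a\,dt+\sum_au_axB_a\,dW+dW\sum_au_axB'_a,\qquad x(0)=x_0 .
\end{equation}
The \emph{doubled problem} is Problem (QOC) with $2n$ columns, initial state $(x_0,x_0)$ and data
\[
\widehat A_a=A_a\oplus\Upsilon A_a,\quad
\widehat B_a=\begin{pmatrix}B_a&-B_a'\\ \Upsilon B_a'&-\Upsilon B_a\end{pmatrix},\quad
\widehat C_a=\tfrac12(C_a\oplus\Upsilon C_a),\quad\widehat G=\tfrac12(G\oplus\Upsilon G).
\]

\begin{cor}\label{twosided}
Let $k\ge2n|U|$. The supremum of \eqref{payoff} for the system \eqref{two} over even controls equals the convex value $V$ of the doubled problem. An even control attains it if and only if it is optimal for the doubled problem.
\end{cor}
\begin{proof}
For an even control, $(x,\Upsilon x)$ is the doubled state, and the two payoffs agree. It remains to approach $V$ by even controls.

Let $F\in M_{2n}(\mathbb C)$ exchange the two blocks, and put $\theta(X)=F\Upsilon(X)F$. This trace-preserving automorphism fixes $\widehat A_a$, $\widehat C_a$, $\widehat G$ and the initial Gram matrix, and it changes the signs of $\widehat B_a$ and $W$. So it preserves $\cR$, $\cR^h$, $\cJ$ and $d$. By averaging, the maximizer $\br$ and its approximants $\sigma$ may be taken $\theta$-invariant.

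We show by induction that the projections in Lemma \ref{realize} can then be chosen even. For $j=0$ they are scalar matrices. Let $j\ge1$. As the earlier projections are even and $\theta$ fixes every $\Gamma_{a,i}$, we have $\Upsilon(y_j)=y_jF$. The self-adjoint unitary
\[
\Xi=\tfrac12(I+F)+\tfrac12h^{-1/2}\Delta_0(I-F)
\]
satisfies $\Upsilon(\Xi)=F\Xi=\Xi F$. Hence $y_j\Xi$ and $\Xi\sigma_{a,j}\Xi$ are even. Apply the construction of Lemma \ref{realize} to these elements, over the even part of $\mathscr D_j$. It gives even $u_{a,j}$ with $y_j^*u_{a,j}y_j=\sigma_{a,j}$.
\end{proof}

The density statement also holds for a class of nonlinear systems, although $\cR$ need not be convex for them. An example of an allowed coefficient is $(I+x^*x)^{-1}$.

\begin{cor}
In \eqref{state} let the coefficients be $A_a(t,x^*x)$ and $B_a(t,x^*x)$. Suppose that $A_a,B_a:[0,T]\times L^1(\N_T)_+\to\N_T$ are bounded, measurable in $t$, continuous from $L^1$ to $L^2$, and map $L^1(\N_t)_+$ into $\N_t$ at time $t$. Suppose also that $xA_a(t,x^*x)$ and $xB_a(t,x^*x)$ are Lipschitz in $x\in L^2$, uniformly in $t$. Define $\cR$ with the coefficients evaluated at $\rho(t)$. If $k\ge n|U|$, the Gram families form a $d$-dense subset of $\cR$.
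\end{cor}
\begin{proof}
Freezing the coefficients along a state shows that its Gram family lies in $\cR$. Conversely, freeze them along a given $\br\in\cR$. Let $u^N$ be the controls from Theorem \ref{sep}, and let $x^N$ be their states for the frozen system. Then $(x^N)^*x^N\to\rho$ in $L^1(0,T;L^1)$ and $\|x^N\|_4\le\cC$. By H\"older's inequality and dominated convergence,
\[
x^N\{A_a(\cdot,\rho)-A_a(\cdot,(x^N)^*x^N)\}\longrightarrow0\quad\text{in }L^2_{\mathbb A}(L^2),
\]
and likewise for $B_a$. By Gronwall's inequality, the difference between $x^N$ and the nonlinear state of $u^N$ tends to zero in $L^2$, uniformly in $t$.
\end{proof}

\section{The Necessary and Sufficient Maximum Principle}\label{S4}

We first normalize the payoff so that
\begin{equation}\label{norm}
C_a\ge0,\qquad G\ge I .
\end{equation}
This is no restriction. Let $\nu=(K+1)^2$ and $g(t)=(K+1)e^{\nu(T-t)}$. Replace $G$ by $G+g(T)$ and $C_a$ by $C_a+g(\nu-A_a-A_a^*-B_aB_a^*)$. Then \eqref{norm} holds, and by \eqref{pair} every payoff increases by the same constant $g(0)\|x_0\|_2^2$.

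For a control $u$ and a $k\times n$ source $v\in L^2_{\mathbb A}(L^2)$, consider the BQSDE
\begin{equation}\label{adj}
dp=-\sum_au_a\big(pA_a^*+qB_a^*+vC_a^{1/2}\big)dt+q\,dW .
\end{equation}
Let $x$ solve the differential equation in \eqref{state} on $[s,t]$ with the same control, and put $o:=\sum_au_axC_a^{1/2}$. Then $\|o\|_2^2$ is the running payoff, and \eqref{pair} gives
\begin{equation}\label{green}
\langle p(s),x(s)\rangle=\langle p(t),x(t)\rangle+\int_s^t\langle v,o\rangle dr .
\end{equation}
The \emph{first-order adjoint process} $\phi$ of $u$ is the solution $p$ of \eqref{adj} with $v=o$ and $p(T)=x(T)G$. Up to normalization it is the first-order adjoint process of \cite{WW1}. By \eqref{green},
\begin{equation}\label{togo}
\langle\phi(t),x(t)\rangle=\cJ_t(u):=\int_t^T\|o\|_2^2dr+\tau(x(T)^*x(T)G).
\end{equation}

The second-order adjoint equation of the constant action $a$ is
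$dY=-\{\cG_a(Y,Z)+C_a\}dt+Z\,dW$, $Y(T)=G$, where
\[
\cG_a(Y,Z):=A_aY+YA_a^*+B_a\Upsilon(Y)B_a^*+ZB_a^*+B_aZ^* .
\]
The Hamiltonian is
\[
\mathbb H(t,x,u,Y,Z):=\sum_a\tau\big(x^*u_ax\,\{\cG_a(Y,Z)+C_a\}\big).
\]
The next two notions involve only the finitely many constant actions.

\begin{defn}
A \emph{supersolution} is a triple $(Y,Z,\Pi)$ of $n\times n$ processes in $L^2_{\mathbb A}(L^2)$, with $\Pi=\Pi^*$, such that
\begin{equation}\label{Yeq}
dY=-\Pi\,dt+Z\,dW,\qquad Y(T)=G,
\end{equation}
and $\Pi\ge\cG_a(Y,Z)+C_a$ a.e., for every $a\in U$.
\end{defn}

\begin{defn}
A \emph{storage process} is a bounded family of positive operators $S(t)\in\N_t$ with $S(T)=G^{-1}$ such that
\begin{equation}\label{storage}
\langle p(s),p(s)S(s)\rangle\le\langle p(t),p(t)S(t)\rangle+\int_s^t\|v\|_2^2dr
\end{equation}
whenever $(p,q,v)$ satisfies \eqref{adj} on an interval $[s,t]$ with $u_a\equiv I$ for some $a\in U$.
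\end{defn}

For a supersolution, $\mathbb H(t,x,u,Y,Z)\le\tau(x^*x\Pi)$ for all $x\in L^4$ and all $u$. So \eqref{maxcond} below says that $\bar u$ maximizes the Hamiltonian, and reaches this upper bound, up to a total error $\varepsilon$.

\begin{thm}\label{MP}
Let Assumption \ref{A} and \eqref{norm} hold, and let $k\ge n|U|$. Then
\begin{equation}\label{nogap}
V_k=\inf\{\tau(\rho_0Y(0));\ (Y,Z,\Pi)\ \text{is a supersolution}\}.
\end{equation}
For $\bar u\in\mathcal U_k(0,T)$, with state $\bar x$ and first-order adjoint process $\phi$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] The control $\bar u$ is optimal.
\item[\rm(ii)] For every $\varepsilon>0$ there is a supersolution such that
\begin{equation}\label{maxcond}
\int_0^T\big\{\tau(\bar x^*\bar x\,\Pi)-\mathbb H(t,\bar x,\bar u,Y,Z)\big\}dt\le\varepsilon .
\end{equation}
\item[\rm(iii)] There is a storage process $S$ with $\bar x(t)=\phi(t)S(t)$ for all $t\in[0,T]$.
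\end{enumerate}
\end{thm}
\begin{proof}
\textbf{Step 1.} We prove \eqref{nogap} and the equivalence of (i) and (ii). Each self-adjoint $\Pi\in L^2_{\mathbb A}(L^2)$ determines a solution of \eqref{Yeq}, with $Y=Y^*$ and hence $Z=\Upsilon(Z^*)$. By \eqref{pair}, for every self-adjoint family $\br$,
\begin{equation}\label{lagr}
d\,\tau(\rho Y)=\Big\{\sum_a\tau\big(\rho_a\cG_a(Y,Z)\big)-\tau(\rho\Pi)\Big\}dt .
\end{equation}
For self-adjoint $e\in L^2_{\mathbb A}(L^2)$ put
\[
\mathsf v(e):=\sup\Big\{\cJ(\br);\ \rho_a\ge0,\ \sum_a\rho_a=\rho+e\Big\},\qquad\sup\emptyset=-\infty .
\]
This function is concave. By \eqref{bound} and weak compactness it is upper semicontinuous and never $+\infty$. Theorem \ref{sep} gives $\mathsf v(0)=V_k$. The Fenchel--Moreau theorem and \eqref{lagr} now yield
\begin{align*}
V_k&=\inf_\Pi\sup_e\Big\{\mathsf v(e)-\int_0^T\tau(e\Pi)dt\Big\}\\
&=\inf_\Pi\Big\{\tau(\rho_0Y(0))+\sup_{\rho_a\ge0}\int_0^T\sum_a\tau\big(\rho_a\{\cG_a(Y,Z)+C_a-\Pi\}\big)dt\Big\}.
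\end{align*}
The last supremum is $0$ for a supersolution and $+\infty$ otherwise. This proves \eqref{nogap}. By \eqref{lagr}, the left side of \eqref{maxcond} equals $\tau(\rho_0Y(0))-\cJ(\bar u)$. Hence (i) and (ii) are equivalent.

\textbf{Step 2.} We show that the inverse of a supersolution satisfies \eqref{storage} for every control $u$. Start the state at time $s$ from $\xi\in M_{k,n}(\Cl_s)$. By Lemma \ref{ito} and the computation \eqref{lagr},
\begin{equation}\label{super}
\tau(x(t)^*x(t)Y(t))+\int_s^t\|o\|_2^2dr\le\tau(\xi^*\xi Y(s)).
\end{equation}
For $t=T$ the left side is at least $\|x(T)\|_2^2$, which by \eqref{pair} is at least $e^{-2KT}\|\xi\|_2^2$. Since $k\ge n$, every positive element of $\N_s$ has the form $\xi^*\xi$. Thus $Y(s)\ge e^{-2KT}$, and $S:=Y^{-1}$ satisfies $0\le S\le e^{2KT}$.

We have $x(t)Y(t)^{1/2}\in L^2$ and
\[
2\re\langle p(t),x(t)\rangle\le\|p(t)S(t)^{1/2}\|_2^2+\|x(t)Y(t)^{1/2}\|_2^2,\qquad 2\re\langle v,o\rangle\le\|v\|_2^2+\|o\|_2^2 .
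\]
So \eqref{green} and \eqref{super} give
\[
2\re\langle p(s),\xi\rangle-\tau(\xi^*\xi Y(s))\le\langle p(t),p(t)S(t)\rangle+\int_s^t\|v\|_2^2dr .
\]
Take $\xi=zS(s)$, where $z\in M_{k,n}(\Cl_s)$ tends to $p(s)$ in $L^2$. This gives \eqref{storage}.

\textbf{Step 3.} Assume (ii). Let $Y$ come from a supersolution satisfying \eqref{maxcond}, and put $S_\varepsilon=Y^{-1}$. The integrand in \eqref{maxcond} is nonnegative. So \eqref{lagr}, and Step 2 applied to $\phi$ on $[t,T]$, give
\[
\|\bar x(t)Y(t)^{1/2}\|_2^2\le\cJ_t(\bar u)+\varepsilon,\qquad\|\phi(t)S_\varepsilon(t)^{1/2}\|_2^2\le\cJ_t(\bar u).
\]
By \eqref{togo} the inner product of these two vectors is $\cJ_t(\bar u)$. Their squared distance is therefore at most $\varepsilon$. Multiplying on the right by $S_\varepsilon(t)^{1/2}$, we get
\[
\|\bar x(t)-\phi(t)S_\varepsilon(t)\|_2^2\le e^{2KT}\varepsilon .
\]
By Tychonoff's theorem, $S_\varepsilon$ has a cluster point $S$ as $\varepsilon\to0$ in the product, over $t\in[0,T]$, of the weak* topologies of $\N_t$. Each inequality \eqref{storage} is closed in this topology. Hence $S$ is a storage process and $\bar x=\phi S$, which is (iii).

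\textbf{Step 4.} Assume (iii). Let $u$ be a step control, and let $(p,q,v)$ be the solution of \eqref{adj} that defines its first-order adjoint process. On $[t_j,t_{j+1}]$ the triple $(u_{a,j}p,u_{a,j}q,u_{a,j}v)$ solves \eqref{adj} for the constant action $a$. Apply \eqref{storage} to it and sum over $a$ and $j$. Since $S(T)=G^{-1}$, we obtain $\langle p(0),p(0)S(0)\rangle\le\cJ(u)$. By \eqref{togo} and $x_0=\phi(0)S(0)$,
\[
2\cJ(u)=2\langle p(0),\phi(0)S(0)\rangle\le\langle p(0),p(0)S(0)\rangle+\langle\phi(0),x_0\rangle\le\cJ(u)+\cJ(\bar u).
\]
Step controls approach $V_k$ by Theorem \ref{sep}. Hence $\bar u$ is optimal.
\end{proof}

\begin{rem}
Where $S$ is invertible, (iii) reads $\phi=\bar xS^{-1}$. This is the usual relation between the adjoint process and the gradient of a quadratic verification function. Allowing $S$ to be singular makes the criterion exact even when $\rho_0$ is singular, for example for a pure initial state. By Corollary \ref{twosided}, the theorem applied to the doubled problem characterizes the optimal even controls of \eqref{two} when $k\ge2n|U|$.
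\end{rem}

\section{Uncomputability for Bounded Memory}\label{S5}

Take $T=1$, $U=\{+,-\}$, $A_\pm=\mathrm i(H_0\pm H_1)$ with Hermitian matrices $H_0,H_1$, and $B_\pm=C_\pm=0$. A control is then an adapted process $\mathsf u=u_+-u_-$ of symmetries, that is, self-adjoint unitaries. The problem becomes
\begin{equation}\label{schr}
\dot x=\mathrm i\,(xH_0+\mathsf u\,xH_1),\qquad x(0)=\xi\psi,\qquad\cJ=\tau(x(1)^*x(1)G).
\end{equation}
Here $\xi=(1,0,\dots,0)^{\mathsf T}\in\mathbb C^k$ and $\psi\in\mathbb C^n$ is a row, so the memory starts in a pure state.

\begin{thm}\label{undec}
Fix $k\ge1$. There is an algorithm which, given a Turing machine, produces $n$, a row $\psi\in\{0,1\}^n$ and Hermitian matrices $H_0,H_1,G\in M_n(\mathbb Q[\mathrm i])$ such that the value of \eqref{schr} satisfies
\[
V_k\ge\tfrac9{10}\ \text{ if the machine halts},\qquad V_k\le\tfrac34\ \text{ if it does not}.
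\]
\end{thm}

A nonlocal game consists of finite sets of questions $q$ and answers $b$, a rational probability $\mu(q,q')$ and a predicate $D(q,q',b,b')\in\{0,1\}$. Below, $\sum\mu D$ denotes the sum over $q,q',b,b'$ with these weights. A measurement is a family $(M_b)_b$ of positive operators with sum $I$. We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$.

\begin{lem}[\cite{JNVWY}; see {\cite[Theorems 3.4 and 3.7]{GH}}]\label{MIP}
From a Turing machine one can compute a nonlocal game with the following properties. If the machine halts, the supremum of $\sum\mu D\operatorname{tr}(M^q_bM^{q'}_{b'})$ over projective measurements in the hyperfinite $\mathrm{II}_1$ factor is $1$. If it does not halt, every finite-dimensional entangled strategy wins with probability at most $1/2$.
\end{lem}

In the second case it follows that
\begin{equation}\label{sound}
\sum\mu D\,\tau\big(\varrho^{1/2}M^q_b\varrho^{1/2}M^{q'}_{b'}\big)\le\tfrac12
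\end{equation}
for all measurements $(M_b^q)_b$ and all $\varrho\ge0$ in $M_{2k}(\Cl)$ with $\tau(\varrho)=1$. Indeed, in a matrix subalgebra the left side is the winning probability of a strategy with shared state $\varrho^{1/2}$. The general case follows by taking conditional expectations onto an increasing sequence of matrix subalgebras with dense union.

\begin{proof}[Proof of Theorem \ref{undec}]
\textbf{Step 1.} We pass from the game to a polynomial. After adding answers that always lose, we may assume that the answer set is $\{\pm1\}^r$. Take $r$ self-adjoint variables $z_{q,1},\dots,z_{q,r}$ for each question, and put
\[
E^q_b=\prod_{i=1}^r\frac{1+b_iz_{q,i}}2,\qquad M^q_b=(E^q_b)^*E^q_b,\qquad f_0=\sum\mu D\,M^q_bM^{q'}_{b'} .
\]
When the variables are symmetries, $(M_b^q)_b$ is a measurement. Every projective measurement arises in this way, from $z_{q,i}=\sum_bb_iM^q_b$. Rename the variables $z_1,\dots,z_s$, and define
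\[
\Theta(y)=\frac1s\sum_{i=1}^sz_iyz_i,\qquad f=\frac1L\sum_{l=0}^{L-1}\Theta^l(f_0),
\]
where $L$ is an integer with $4^rr(4ks/L)^{1/4}\le0.1$.

Suppose that the machine halts. For every $t>0$, Lemma \ref{MIP} gives symmetries $z_i\in\Cl_t$ with
\begin{equation}\label{yes}
m(f(z))=m(f_0(z))\ge0.99 .
\end{equation}
Suppose that it does not halt, and regard $\xi$ as the first basis vector of $\mathbb C^{2k}$. We claim that
\begin{equation}\label{no}
\re\langle\xi,f(z)\xi\rangle\le0.6\quad\text{for all symmetries }z_i\in M_{2k}(\Cl).
\end{equation}
We use an almost invariant density, in the manner of Connes \cite{Co}. Let $e=\xi\xi^*$ and $\varrho=\frac1L\sum_{l<L}\Theta^l(e)$. Then $0\le\varrho\le I$, $\tau(\varrho)=1$ and $\langle\xi,f(z)\xi\rangle=\tau(\varrho f_0(z))$. Moreover
\[
\frac1s\sum_i\|z_i\varrho z_i-\varrho\|_2^2=2\tau\big(\varrho(\varrho-\Theta(\varrho))\big)=\frac2L\tau\big(\varrho(e-\Theta^L(e))\big)\le\frac2L .
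\]
The Powers--St\o rmer inequality $\|\alpha^{1/2}-\beta^{1/2}\|_2^2\le\|\alpha-\beta\|_1$ and the bound $\|\cdot\|_1\le\sqrt{2k}\,\|\cdot\|_2$ give $\|[z_i,\varrho^{1/2}]\|_2\le(4ks/L)^{1/4}$. Since $M_b^q$ is a product of $2r$ projections $(1\pm z_i)/2$, we get $\|[M^q_b,\varrho^{1/2}]\|_2\le r(4ks/L)^{1/4}$. There are $4^r$ pairs of answers. So $\tau(\varrho f_0(z))$ is within $0.1$ of the left side of \eqref{sound}, which proves \eqref{no}.

\textbf{Step 2.} We arrange the variables in chronological order. Write $f=\sum_wf_wz_{i_l}\cdots z_{i_1}$, summed over words $w=(i_1,\dots,i_l)$ of length $0\le l\le d$, where $f_w\in\mathbb Q$. Let $z_i^{(l)}\in M_k(\Cl)$, $1\le l\le d+1$, be self-adjoint contractions. Define vectors in $L^2(\Cl)^k$ by
\[
\xi_w=z^{(l)}_{i_l}\cdots z^{(1)}_{i_1}\xi\quad(|w|\le d),\qquad\xi'_{w,i}=z_i^{(d+1)}\xi_w\quad(|w|<d).
\]
Let $wi$ be the word $w$ followed by $i$, and let $\gamma=d\sum_w|f_w|$. Put
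\[
\delta^2=\sum_{|w|<d}\sum_i\big\{2\|\xi_w\|_2^2-2\re\langle\xi'_{w,i},\xi_{wi}\rangle\big\},\qquad
\mathcal F=\re\sum_wf_w\langle\xi,\xi_w\rangle-3\gamma^2\delta^2 .
\]
Thus $\mathcal F$ is a Hermitian form, with rational coefficients, in finitely many vectors of norm at most $1$.

If the machine halts, take $z_i^{(l)}=I_k\otimes z_i$ for all $l$, with $z_i$ as in \eqref{yes}. Then $\delta=0$ and $\mathcal F\ge0.99$.

If it does not halt, let the contractions be arbitrary. Dilate $y=z_i^{(d+1)}$ to the symmetry
\[
\tilde z_i=\begin{pmatrix}y&(1-y^2)^{1/2}\\(1-y^2)^{1/2}&-y\end{pmatrix}\in M_{2k}(\Cl),
\]
and place the vectors $\xi_w$ in the first summand. The $(w,i)$ term of $\delta^2$ is at least $\|\tilde z_i\xi_w-\xi_{wi}\|_2^2$. By telescoping, $\|\tilde z_{i_l}\cdots\tilde z_{i_1}\xi-\xi_w\|_2\le d\delta$. Hence \eqref{no} gives
\[
\mathcal F\le0.6+\gamma\delta-3\gamma^2\delta^2\le0.7 .
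\]

\textbf{Step 3.} We construct the system. Divide $[0,1]$ into $1+s(d+1)$ equal intervals. Leave the first one unused, and label the others $I_i^{(l)}$ so that $l$ is nondecreasing in time. Given a control $\mathsf u$, let $z_i^{(l)}$ be its mean over $I_i^{(l)}$. Apart from $\xi$, each vector of Step 2 is then an iterated integral
\[
\mathcal I_g=\int_{0<t_1<\dots<t_l<1}g(t_1,\dots,t_l)\,\mathsf u(t_l)\cdots\mathsf u(t_1)\xi\,dt_1\cdots dt_l,
\]
where $g$ is a rational multiple of the indicator of a rational box. Note that $\|\mathcal I_g\|_2\le\|g\|_{L^2([0,1]^l)}$ for every $g$ and every control.

Let $\varepsilon>0$ be rational. The $\mathbb Q[\mathrm i]$-linear combinations of the functions $g_\omega(t)=e^{\mathrm i\omega\cdot t}$, $\omega\in\mathbb Z^l$, are dense in $L^2([0,1]^l)$, and their distances to $g$ are computable. So a search finds, for each of our kernels $g$, such a combination within $\varepsilon$ of it.

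For every $\omega=(\omega_1,\dots,\omega_l)$ that occurs, take a block with levels $0,\dots,l$ and matrix units $e_{ij}$. On this block put
\[
H_0=\sum_{j=0}^l(\omega_{j+1}+\dots+\omega_l)e_{jj},\qquad H_1=\eta\sum_{j=1}^l(e_{j-1,j}+e_{j,j-1}),\qquad\psi=(1,0,\dots,0),
\]
with a rational $\eta\in(0,1]$. The process $\tilde x=xe^{-\mathrm itH_0}$ solves $\dot{\tilde x}=\mathrm i\,\mathsf u\,\tilde x\,e^{\mathrm itH_0}H_1e^{-\mathrm itH_0}$. The last factor is tridiagonal, has norm at most $2\eta$, and has $(j-1,j)$ entry $\eta e^{\mathrm i\omega_jt}$. Level $l$ has energy zero, so $x$ and $\tilde x$ have the same last column $x_\omega$. The Dyson series therefore gives, for every control,
\[
\|x_\omega(1)-(\mathrm i\eta)^l\,\mathcal I_{g_\omega}\|_2\le\sum_{j>l}\frac{(2\eta)^j}{j!}\le e^2\eta^{l+1}.
\]
Let the system be the direct sum of these blocks and of one further level, on which $H_0=H_1=0$ and $\psi=1$. The column of that level stays equal to $\xi$.

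For a computably small $\eta$, every vector of Step 2 is within $2\varepsilon$ of an explicit $\mathbb Q[\mathrm i]$-linear combination of the columns of $x(1)$, uniformly in $\mathsf u$. Substitute these combinations into $\mathcal F$. The result is a Hermitian form in the columns, so it equals $\tau(x(1)^*x(1)G)$ for a Hermitian $G\in M_n(\mathbb Q[\mathrm i])$. We choose $\varepsilon$ at the outset, from the coefficients of $\mathcal F$, so that $|\cJ-\mathcal F|\le0.05$ for all controls.

If the machine does not halt, Step 2 gives $V_k\le0.75$. If it halts, take $z_i\in\Cl_t$ as in \eqref{yes}, where $t$ is the right endpoint of the first interval. Let $\mathsf u=I$ on that interval and $\mathsf u=I_k\otimes z_i$ on every $I_i^{(l)}$. This control is adapted, and its payoff is at least $0.94$.
\end{proof}

\begin{rem}
For the same instances, $V_{2n}=V$ is computable by Theorem \ref{sep}. Hence for every $k$ there is a system \eqref{schr} with $V_k<V$. Moreover, for fixed $k$ there is no sound and effectively checkable class of certificates that proves all true strict rational upper bounds on $V_k$. Such a class would allow us to enumerate the machines that do not halt. We have not determined the least memory, as a function of $n$ and $|U|$, for which Theorem \ref{sep} holds.
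\end{rem}

\begin{thebibliography}{99}
\bibitem{AH} D. Applebaum and R. L. Hudson, Fermion It\^o's formula and stochastic evolutions, Comm. Math. Phys. 96 (1984), 473--496.
\bibitem{BSW} C. Barnett, R. F. Streater and I. F. Wilde, The It\^o--Clifford integral, J. Funct. Anal. 48 (1982), 172--212.
\bibitem{BSS} H. Barnum, M. Saks and M. Szegedy, Quantum query complexity and semi-definite programming, Proc. 18th IEEE Conference on Computational Complexity, 2003.
\bibitem{BvH} L. Bouten and R. van Handel, On the separation principle of quantum control, arXiv:math-ph/0511021.
\bibitem{Co} A. Connes, Classification of injective factors, Ann. of Math. 104 (1976), 73--115.
\bibitem{FV} W. H. Fleming and D. Vermes, Convex duality approach to the optimal control of diffusions, SIAM J. Control Optim. 27 (1989), 1136--1155.
\bibitem{GJNP} W. Gangbo, D. Jekel, K. Nam and A. Z. Palmer, Viscosity solutions in non-commutative variables, arXiv:2502.17329.
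\bibitem{GH} I. Goldbring and B. Hart, The universal theory of the hyperfinite $\mathrm{II}_1$ factor is not computable, arXiv:2006.05629.
\bibitem{GW} G. Gutoski and J. Watrous, Toward a general theory of quantum games, Proc. 39th ACM Symposium on Theory of Computing, 2007.
\bibitem{HT} J. S. Hopper and O. Tse, Optimal control of the Liouville--von Neumann equation in tracial von Neumann algebras via relaxation, arXiv:2612.04792.
\bibitem{JNVWY} Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, $\mathrm{MIP}^*=\mathrm{RE}$, arXiv:2001.04383.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986), 257--266.
\bibitem{NJP} H. I. Nurdin, M. R. James and I. R. Petersen, Coherent quantum LQG control, arXiv:0711.2551.
\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal control problems, SIAM J. Control Optim. 28 (1990), 966--979.
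\bibitem{PX} G. Pisier and Q. Xu, Non-commutative martingale inequalities, Comm. Math. Phys. 189 (1997), 667--698.
\bibitem{VP} I. G. Vladimirov and I. R. Petersen, A quasi-separation principle and Newton-like scheme for coherent quantum LQG control, arXiv:1010.3125.
\bibitem{WW1} P. Wang and S. Wang, Optimal control of quantum system in fermion fields: Pontryagin-type maximum principle (I), arXiv:2406.08153.
\bibitem{WW2} P. Wang and S. Wang, Optimal control of quantum stochastic systems in fermion fields: The Pontryagin-type maximum principle (II), arXiv:2409.01684.
\bibitem{WWZ} P. Wang, S. Wang and S. Zhao, Quantum stochastic linear quadratic control theory: Closed-loop solvability, arXiv:2502.19666.
\bibitem{Wi} J. C. Willems, Dissipative dynamical systems, Part I: General theory, Arch. Rational Mech. Anal. 45 (1972), 321--351.
\bibitem{Y} D. Yolcu, The adversary bound revisited: From optimal query algorithms to optimal control, arXiv:2211.16293.
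\end{thebibliography}

\end{document}
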